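\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\es}{\epsilon_{\mathrm{score}}}
\newcommand{\ee}{\epsilon_{\mathrm{energy}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Slope}{\mathrm{Slope}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Diffusion Inference with Inaccurate Scores:\\ Energy-Corrected Reverse Transition Kernels\\ at Nearly Dimension-Free Cost}
\author{Claude}
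\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reverse transition kernel (RTK) framework of Huang et al.\ turns diffusion inference into a sequence of log-concave sampling problems. Its high-accuracy algorithm, RTK-MALA, queries estimates of the scores and of the energy differences. The guarantee for total variation (TV) error $\epsilon$ uses at least $d^2$ queries in dimension $d$, and it needs both estimation errors to be below $\epsilon/\sqrt d$. Under the same assumptions, we give an algorithm that makes $\tO(L+\es^2)$ queries and has TV error $\epsilon+\tO(\sqrt{L+\es^2})\,\ee$. Here $L$ is the Lipschitz constant of the true scores, and $d$ and $1/\epsilon$ enter only through logarithms. The score error $\es$ may be arbitrarily large. By comparison, the fastest known samplers that use only scores need $\es\lesssim\epsilon$, and their bounds grow as a power of $d$. We also show that $\Omega(\es^2)$ queries are necessary for $6\le\es\le\sqrt d$, so the cost of score error is optimal up to logarithms. The main tool is a nearly unbiased estimator, built from energy differences, of the error of a numerically computed Hamiltonian trajectory.
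\end{abstract}

\section{Introduction}

A diffusion model produces a sample by reversing a noising process, using learned estimates of the scores of the noised distributions \cite{ho}. A guarantee for such a sampler has to say how many evaluations are needed and how accurate the estimates must be. For $L$-Lipschitz scores, DDPM reaches TV error $\epsilon$ with $\tO(L^2d/\epsilon^2)$ evaluations if the score error $\es$ is at most about $\epsilon$ \cite{chen23}.

Huang, Zou, Dong, Zhang, Ma and Zhang \cite{rtk} cut the reverse process into segments whose transition kernels are strongly log-concave. Their main theorem concerns RTK-MALA, which also queries an estimate of energy differences with error $\ee$. It bounds the TV error by
\begin{equation}\label{eq:old}
\tO\Big(\epsilon+\frac{L\sqrt d}{\rho}\,\es+\frac{L^2(\sqrt d+m_2+Z)}{\rho}\,\ee\Big)
\quad\text{with}\quad \tO\big(L^4\rho^{-2}(d+m_2^2)^2Z^2\big)\text{ queries.}
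\end{equation}
Here $m_2^2$ is the second moment of the data, $Z$ bounds the iterates, and $\rho$ is a Cheeger constant, at best of order $\sqrt L$.

The query count has since been reduced several times. Wainwright \cite{wain} refined the reduction and obtained dimension dependence $\sqrt d$. Chen, Chewi, Daskalakis and Rakhlin \cite{fors} obtained $\tO(\sqrt{dL})$ by first-order rejection sampling. Without smoothness, Chen et al.\ \cite{settle} and Wang and Zhang \cite{wz} obtained $\tO(\sqrt d)$ for $\es\lesssim\epsilon d^{-1/4}$, which matches a lower bound of Xun and Price \cite{xp}. Bounds with no explicit power of $d$ are known in terms of the support radius \cite{gcs} or the Frobenius norm of the score Jacobian \cite{fors}. Both quantities can be of order $\sqrt d$ when $L=\mathcal O(1)$. With exact gradients, a well-conditioned log-concave law can be sampled to constant accuracy with $d^{o(1)}$ queries \cite{openai}.

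All of these guarantees need a score error no larger than about $\epsilon$. When only scores are available this is unavoidable, because $\cN(0,I)$ and $\cN(b,I)$ with $\|b\|=\es$ admit the same score estimate. Energies can in principle remove this bias through a Metropolis filter \cite{du,cly}. However, a filter needs a proposal with a computable density ratio, and the high-order solvers that avoid powers of $d$ do not supply one. We therefore ask:
\begin{quote}
\emph{can energy estimates remove the effect of score error at a cost that is only logarithmic in the dimension?}
\end{quote}
We show that they can. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item Under the assumptions behind \eqref{eq:old}, our algorithm RTK-HMC makes $\tO(L+\es^2)$ queries and has TV error $\epsilon+\tO(\sqrt{L+\es^2})\,\ee$ (Theorem~\ref{thm:main}). This removes the additive score term of \eqref{eq:old}, and every power of $d$ from both the error and the cost. Score errors up to $\sqrt L$ affect only constants and logarithms.
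\item We prove that $\Omega(\es^2)$ energy queries are necessary, even when the energies are exact and score queries are free (Theorem~\ref{thm:lower}). For $L\le\es^2\le d$ and accurate energies, the query complexity is thus $\tilde\Theta(\es^2)$.
\item We show how to sample, to high accuracy, a Gaussian centered at the endpoint of an \emph{exact} Hamiltonian trajectory, although that endpoint is only known approximately. The correction needs no Jacobian determinant and no regularity of the estimates.
\end{itemize}

\noindent\textbf{Sources of the techniques.}
The outer reduction is that of \cite{rtk}, and the acceptance rule is that of \cite{fors}. Picard iteration with collocation was used for Hamiltonian Monte Carlo (HMC) in \cite{lsv}, for diffusion models in \cite{gcs}, and for Gaussian-smoothed potentials in \cite{picard}. From \cite{openai} we take the Appell polynomial argument in Lemma~\ref{lem:sub}, and the idea of bounding derivatives along a stationary flow by integration by parts. The closest correction schemes are the Gaussian cloud correction of \cite{cloud} and the parametrix correctors of \cite{settle,wz}. These remove discretization error but not score error. Our estimator draws on three classical devices: the Alekseev--Gr\"obner formula \cite{hnw}, adjoint error correction \cite{pg}, and the von Neumann--Ulam random walk \cite{fl}.

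\section{Preliminaries}

\noindent\textbf{Notations.}
For a vector, matrix or tensor, $\|\cdot\|$ is the Euclidean norm of its entries. The operator norm is written $\|\cdot\|_{\rm op}$. For a vector-valued map $G$, let
\[
[G]_i(z)=\sup_{\|e\|=1}\|\nabla^i\ip eG(z)\|.
\]
A bound stated without an argument holds at every point. The map $\clip_c$ projects $\R$ onto $[-c,c]$. The notation $\tO$ hides powers of $\log M$, with $M$ given in \eqref{eq:par}.

\medskip\noindent\textbf{The forward process.}
The data law is $p_*\propto e^{-f_*}$ on $\R^d$. Let $p_t\propto e^{-f_t}$ be the law at time $t$ of the process $\mathrm dx_t=-x_t\,\mathrm dt+\sqrt2\,\mathrm d\mathbf B_t$ with $x_0\sim p_*$. We use the equivalent process $Y_a=x_0+\mathbf B_a$, whose law is $q_a\propto e^{-F_a}$ with
\[
F_a(y)=f_t(e^{-t}y),\qquad e^{2t}=1+a .
\]
For $0<h<a$, the RTK from $a$ to $a-h$ is the conditional law
\[
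q_{a-h|a}(y'|y)\propto\exp\big(-F_{a-h}(y')-\|y'-y\|^2/(2h)\big).
\]

\noindent\textbf{General assumptions.}
We use the four assumptions of \cite[Theorem~4.1]{rtk}.
\begin{itemize}[leftmargin=3em]
\item[\textbf{[A1]}] Each $\nabla\log p_t$, $t\ge0$, is $L$-Lipschitz, where $L\ge1$.
\item[\textbf{[A2]}] $\E_{p_*}\|x\|^2\le m_2^2$.
\item[\textbf{[E1]}] We can query $\mathsf s_t$, and $\|\mathsf s_t(x)-\nabla\log p_t(x)\|\le\es$ for all $x$ and $t\in[0,T]$.
\item[\textbf{[E2]}] We can query $\mathsf E_t$, and $|\mathsf E_t(x',x)-f_t(x')+f_t(x)|\le\ee$ for all $x,x'$ and $t\in[0,T]$.
\end{itemize}
The estimates are arbitrary measurable functions with these properties. In particular, $\mathsf s_t$ need not be continuous or a gradient field.

\medskip\noindent\textbf{Parameters.}
The algorithm is given $L$, $m_2$, $\es$ and $\epsilon\in(0,1)$. For a large absolute constant $C_0$, it sets
\begin{equation}\label{eq:par}
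\begin{gathered}
M=\frac{4dL(1+m_2)(1+\es)}{\epsilon},\qquad k=\lceil C_0\log M\rceil,\qquad n=k^5,\qquad N=k^7,\qquad \delta=k^{-32},\\
\eta=\frac{\delta^2}{32(L+\es^2)},\qquad K=\Big\lceil\frac{4\log M}{\eta}\Big\rceil,\qquad \alpha=2^{-1/(2k)},\qquad\sigma=\sqrt{1-\alpha^2}.
\end{gathered}
\end{equation}
The horizon is $T=\frac12\log(1+M^2)$. Note that $1/\sigma\le\sqrt{2k}$.

\medskip\noindent\textbf{Interpolation.}
A curve is a function on $[-2,2]$. Let $\cI_m\varphi$ be the polynomial of degree at most $m$ that agrees with $\varphi$ at the points $2\cos(i\pi/m)$, $0\le i\le m$. With $\theta_i=2\cos(i\pi/N)$, we differentiate numerically by the rule
\[
\mathsf D\varphi=(\cI_N\varphi)'(0)=\sum_{i=0}^Nc_i\varphi(\theta_i).
\]
Its weights satisfy $\sum_i|c_i|\le N^3=k^{21}$ by Lemma~\ref{lem:cheb}.

\section{Reverse Transition Kernels with a Noise Ladder}

One outer iteration moves a particle $y$ from variance $a$ to variance $(1-\eta)a$. Our correction applies only to steps that end by adding Gaussian noise. We therefore first aim at the lower variance $(1-2\eta)a$, and then climb back in $k$ noisy steps. For $0\le j\le k$, put
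\[
h_j=2^{1-j/k}\eta a,\qquad V_j(x)=F_{a-h_j}(y+\sqrt{h_j}\,x),\qquad \mu_j\propto e^{-\|x\|^2/2-V_j(x)} .
\]
If $x\sim\mu_j$, then $y+\sqrt{h_j}\,x\sim q_{a-h_j|a}(\cdot|y)$. So the goal of the iteration is to sample $\mu_k$.

Let $e^{2t}=1+a-h_j$ and $\iota(x)=e^{-t}(y+\sqrt{h_j}\,x)$. We estimate $\nabla V_j(x)$ and $V_j(x')-V_j(x)$ by
\[
\mathsf s(x)=-\sqrt{h_j}\,e^{-t}\,\mathsf s_t(\iota(x)),\qquad \mathsf E(x',x)=\mathsf E_t(\iota(x'),\iota(x)).
\]
The following lemma is proved in Appendix~\ref{app:sub}.

\begin{lemma}\label{lem:sub}
Let $0<a\le M^2$.
\begin{enumerate}[label=(\alph*)]
\item For every $y$ and $j$, the function $V=V_j$ is smooth, and each of its derivatives of order at least two is bounded. Moreover,
\[
[\nabla V]_i\le\delta\ \ (1\le i\le4k),\qquad\|\mathsf s-\nabla V\|\le\delta,\qquad|\mathsf E(x',x)-V(x')+V(x)|\le\ee .
\]
\item If $j<k$, and $x\sim\mu_j$ and $\zeta\sim\cN(0,I)$ are independent, then $\alpha x+\sigma\zeta\sim\mu_{j+1}$.
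\item Call $y$ \emph{good} if $\|\nabla V_j(0)\|\le6\sqrt{d+k}$ for all $j$. A point $y\sim q_a$ is good with probability at least $1-(k+1)e^{-k}$.
\end{enumerate}
\end{lemma}

\noindent\textbf{The ideal inner loop.}
Fix $V=V_j$. For $z=(x,v)$, let $\Phi_s(z)=(X_s(z),\dot X_s(z))$ solve $\ddot X=-X-\nabla V(X)$ with $\Phi_0(z)=z$. This flow preserves $\mu_j\otimes\cN(0,I)$. With independent standard Gaussians $v$ and $\zeta$, the step
\begin{equation}\label{eq:ideal}
x\ \longmapsto\ \alpha X_{\pi/2}(x,v)+\sigma\zeta
\end{equation}
therefore sends $\mu_j$ to $\mu_{j+1}$. It is also a contraction in $x$, so $k$ such steps forget the initial point. Alg.~\ref{alg:outer} follows this scheme. It uses a numerical trajectory $\hat X$ to obtain a starting point, and a routine \textsc{Step} to simulate \eqref{eq:ideal}. Both are defined in the next section.

\begin{algorithm}[h]
\caption{\sc Inference with RTK-HMC}\label{alg:outer}
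\begin{algorithmic}[1]
\State Set $a\gets M^2$ and draw $y\sim\cN(0,aI)$.
\For{$K$ iterations}
\State Define $V_0,\dots,V_k$ from $(a,y)$ and set $x\gets0$.
\For{$k$ iterations} draw $v\sim\cN(0,I)$ and set $x\gets\hat X_{\pi/2}(x,v)$, with $V=V_0$. \Comment{warm-up}
\EndFor
\For{$j=0,\dots,k-1$} draw $v\sim\cN(0,I)$ and set $x\gets\textsc{Step}(x,v)$, with $V=V_j$.
\EndFor
\State Set $y\gets y+\sqrt{\eta a}\,x$, and then $a\gets(1-\eta)a$.
\EndFor
\State \Return $y$.
\end{algorithmic}
\end{algorithm}

\section{Implementation of the Corrected Inner Step}

\noindent\textbf{The numerical trajectory.}
For $z=(x,v)$ and a curve $P$, define
\[
\mathcal X(z,P)(s)=x\cos s+v\sin s-\int_0^s\sin(s-t)P(t)\,\mathrm dt .
\]
The exact trajectory satisfies $X=\mathcal X(z,\nabla V\circ X)$. Starting from $P^0=0$, we iterate $P^{m+1}=\cI_n[\mathsf s\circ\mathcal X(z,P^m)]$ and put
\[
P_z=P^k,\qquad\hat X_s(z)=\mathcal X(z,P_z)(s),\qquad\hat\Phi_s(z)=(\hat X_s(z),\partial_s\hat X_s(z)).
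\]
This takes $k(n+1)$ score queries. The \emph{residual} and the \emph{error} of the trajectory are
\[
r_s(z)=\nabla V(\hat X_s(z))-P_z(s),\qquad w_\tau(z)=X_\tau(z)-\hat X_\tau(z).
\]
Because the score is inaccurate, both can be of order $\delta$, which is only inverse polylogarithmic. Further Picard iterations would not reduce them.

\medskip\noindent\textbf{Reduction to a scalar.}
Step \eqref{eq:ideal} has the law of $\alpha\hat X_{\pi/2}(z)+\sigma\zeta$, where $\zeta$ is a standard Gaussian tilted by $\exp(\frac\alpha\sigma\ip\zeta{w_{\pi/2}(z)})$. The rejection rule of \cite{fors} produces this tilt from bounded unbiased estimates of the exponent (Alg.~\ref{alg:step}). It is therefore enough to estimate the number $\ip\zeta{w_{\pi/2}(z)}$.

\medskip\noindent\textbf{Directional derivatives from energies.}
Given a point $x$, a direction $u$ and a guiding curve $\tilde\gamma$, put $P=\cI_n\tilde\gamma$ and
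\[
\hat\gamma(\theta)=P(\theta)+x-P(0)+\theta\,(u-P'(0)),\qquad
\Slope(x,u,\tilde\gamma)=\sum_{i=0}^Nc_i\,\mathsf E(\hat\gamma(\theta_i),x).
\]
Since $\hat\gamma(0)=x$ and $\hat\gamma'(0)=u$, this estimates $\ip{\nabla V(x)}u$. It thus gives access to inner products with a residual. Our directions have length about $\sqrt d$. The guiding curve keeps the queries near typical points of $\mu_j$, and this is why $\ee$ is not multiplied by a power of $d$.

\medskip\noindent\textbf{A recursion for the error.}
Define
\[
B_\tau(z)=\partial_vX_\tau(z),\qquad\mathsf F(x,v)=(x,-v),\qquad R^g_\theta(x,v)=(x,\ v\cos\theta+g\sin\theta).
\]
The error is an integral of residuals propagated by matrices $B$ (Lemma~\ref{lem:solver}), so we need terms of the form $\ip{B^\top\zeta}r$. Differentiating the reversed numerical trajectory gives an approximation $u$ of $B^\top\zeta$. For a fresh standard Gaussian $g$,
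\begin{equation}\label{eq:split}
\ip{B^\top\zeta}r=\ip ru+\E_g\big[\ip rg\,(\ip\zeta{Bg}-\ip ug)\big].
\end{equation}
The energies provide $\ip ru$ and $\ip rg$. The vector $Bg$ is the derivative of an exact trajectory along the rotation $R^g_\theta$. It is therefore very nearly a linear combination of $N+1$ exact endpoints, each of which is a numerical endpoint plus an error $w$. We are back at the original problem, now multiplied by the small factor $\ip rg$. Alg.~\ref{alg:est} follows one random branch of this recursion for $k$ levels.

\begin{algorithm}[h]
\caption{$\textsc{Step}(z)$}\label{alg:step}
\begin{algorithmic}[1]
\Loop
\State Draw $\zeta\sim\cN(0,I)$ and $J\sim\mathrm{Poisson}(2)$.
\State Obtain $W_1,\dots,W_J$ from independent runs of $\textsc{Estimate}(z,\zeta)$.
\State With probability $\prod_{l=1}^J\frac12\big(1+\clip_1(\alpha W_l/\sigma)\big)$, \Return $\alpha\hat X_{\pi/2}(z)+\sigma\zeta$.
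\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{$\textsc{Estimate}(z,\zeta)$}\label{alg:est}
\begin{algorithmic}[1]
\State Set $z_0=z$ and $\tau_0=\pi/2$.
\For{$m=0,\dots,k-1$}
\State Draw $s\sim\mathrm{Unif}[0,\tau_m]$, $g\sim\cN(0,I)$ and $i\sim\mathrm{Unif}\{0,\dots,N\}$. Set $\tau=\tau_{m+1}=\tau_m-s$.
\State $z'=(x',v')=\hat\Phi_s(z_m)$,\quad $z''=\mathsf F\hat\Phi_\tau(z')$,\quad $z_{m+1}=R^g_{\theta_i}z'$.
\State $\tilde\gamma_1(\theta)=\hat X_\tau(R^\zeta_\theta z'')$,\quad $\tilde\gamma_2(\theta)=\hat X_\theta(x',g)$,\quad $\tilde\gamma_3(\theta)=\hat X_\tau(R^g_\theta z')$. \Comment{at nodes only}
\State $u=\mathsf D\tilde\gamma_1$,\quad $Q=\ip\zeta{\mathsf D\tilde\gamma_3}-\ip ug$.
\State $\ell_u=\Slope(x',u,\tilde\gamma_1)-\ip{P_{z_m}(s)}u$,\quad $\ell_g=\Slope(x',g,\tilde\gamma_2)-\ip{P_{z_m}(s)}g$.
\State $\hat A_m=-\tau_m(\ell_u+\ell_gQ)$,\quad $\hat b_m=\clip_{1/2}\big(-\tau_m(N+1)c_i\ell_g\big)$.
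\EndFor
\State \Return $W=\sum_{m=0}^{k-1}\hat b_0\cdots\hat b_{m-1}\hat A_m$.
\end{algorithmic}
\end{algorithm}

To have a deterministic budget, we stop the whole run with output $0$ if some call of \textsc{Step} needs more than $k$ rounds or draws $J>k$. Our main result is proved in Appendix~\ref{app:inner}.

\begin{theorem}\label{thm:main}
Assume \textbf{[A1]}, \textbf{[A2]}, \textbf{[E1]} and \textbf{[E2]}, with any $\es,\ee\ge0$. Let $\epsilon\in(0,1)$, and choose the parameters as in \eqref{eq:par}. There is an absolute constant $C$ such that Alg.~\ref{alg:outer} makes at most
\[
C\,(L+\es^2)\log^{82}M
\]
score and energy queries on every run, and its output law $\hat p$ satisfies
\[
\TV(\hat p,p_*)\le\epsilon+C\sqrt{L+\es^2}\;\ee\log^{55}M .
\]
\end{theorem}

\begin{corollary}
If $\es\le\sqrt L$ and $\ee\le\epsilon/\sqrt L$, then RTK-HMC has TV error $\tO(\epsilon)$ and makes $\tO(L)$ queries. If $\ee=0$, then for every $\es$ it has TV error at most $\epsilon$ and makes $\tO(L+\es^2)$ queries.
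\end{corollary}

The term $\es^2$ cannot be improved. The proof of this is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $6\le\es\le\sqrt d$. Suppose a randomized adaptive algorithm makes at most $S$ energy queries and any number of score queries. Suppose it has TV error at most $1/2$ on every instance of \textbf{[A1]}, \textbf{[A2]}, \textbf{[E1]}, \textbf{[E2]} with $L=1$, $m_2^2=2d$ and $\ee=0$. Then $S\ge\es^2/320-1$.
\end{theorem}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Result & Assumptions & Tolerated $\es$ & Queries\\
\midrule
RTK-MALA \cite{rtk} & [A1], [A2], [E1], [E2] & $\rho\epsilon/(L\sqrt d)$ & $L^4\rho^{-2}(d+m_2^2)^2Z^2$\\
RTK-ULD \cite{rtk} & [A1], [A2], $L^2$ score error & $\epsilon/\sqrt L$ & $L^2\sqrt d/\epsilon$\\
Chen et al.\ \cite{fors} & [A1], [A2], $L^2$ score error & $\epsilon$ & $\min\{\sqrt{dL},\,d^{2/3}L^{1/3}\}$\\
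Chen et al.\ \cite{settle}; cf.\ \cite{wz} & [A2], $L^2$ score error & $\sqrt\lambda\,\epsilon$, $\lambda\le1$ & $\sqrt d+\lambda d$\\
Theorem~\ref{thm:main} & [A1], [A2], [E1], [E2] & any & $L+\es^2$\\
\bottomrule
\end{tabular}
\caption{Queries for TV error $\tO(\epsilon)$, with logarithms omitted. The three middle rows use no energies and measure score error in a weaker norm. The results of \cite{fors,settle,wz} concern a slightly noised target, and \cite{fors} needs only a high-probability form of [A1]. The tolerated energy error is $\rho\epsilon/(L^2(\sqrt d+m_2+Z))$ in the first row and $\epsilon/\sqrt{L+\es^2}$ in the last.}
\end{table}

\section{Conclusion and Limitation}

With accurate energy differences, score error changes the running time of diffusion inference but does not limit its accuracy. The added cost is $\tilde\Theta(\es^2)$ queries for $\es\le\sqrt d$, and the dimension enters only through logarithms.

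The result has several limitations. Like the theorem it improves, it assumes uniform error bounds and an energy estimator, which most pretrained models lack. We do not know whether \textbf{[E1]} can be relaxed to an $L^2$ bound at the same cost. The powers of the logarithm are not optimized and are far too large for practical use, and we report no experiments. Finally, we do not prove that the term $L$ or the coefficient of $\ee$ is optimal. When $L\gg\sqrt d$ and the scores are very accurate, the samplers of \cite{settle,wz} make fewer queries.

\begin{thebibliography}{99}\small
\bibitem{settle} F.~Chen, S.~Chen, S.~Chewi, J.~Lu, L.~Wang and M.~S.~Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
\bibitem{fors} F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
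\bibitem{picard} F.~Chen, S.~Chewi, J.~Lu and M.~S.~Zhang. Smoothed Picard Hamiltonian Monte Carlo. arXiv:2609.06906, 2026.
\bibitem{cloud} F.~Chen, S.~Chewi, J.~Lu and M.~S.~Zhang. High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710, 2026.
\bibitem{cly} H.~Chen, S.~Liu and J.~Yang. Markov chain Monte Carlo with diffusion paths. arXiv:2607.11631, 2026.
\bibitem{chen23} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim and A.~R.~Zhang. Sampling is as easy as learning the score. ICLR, 2023.
\bibitem{du} Y.~Du et al. Reduce, reuse, recycle: compositional generation with energy-based diffusion models and MCMC. arXiv:2302.11552, 2023.
\bibitem{fl} G.~E.~Forsythe and R.~A.~Leibler. Matrix inversion by a Monte Carlo method. Math.\ Tables Aids Comput.\ 4, 1950.
\bibitem{gcs} K.~Gatmiry, S.~Chen and A.~Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708, 2026.
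\bibitem{hnw} E.~Hairer, S.~P.~N{\o}rsett and G.~Wanner. \emph{Solving Ordinary Differential Equations I}. Springer, 1993.
\bibitem{ho} J.~Ho, A.~Jain and P.~Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.
\bibitem{rtk} X.~Huang, D.~Zou, H.~Dong, Y.~Zhang, Y.~Ma and T.~Zhang. Reverse transition kernel: a flexible framework to accelerate diffusion inference. arXiv:2405.16387, 2024.
\bibitem{lsv} Y.~T.~Lee, Z.~Song and S.~Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv:1812.06243, 2018.
\bibitem{openai} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
\bibitem{pg} N.~A.~Pierce and M.~B.~Giles. Adjoint recovery of superconvergent functionals from PDE approximations. SIAM Review 42, 2000.
\bibitem{tref} L.~N.~Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
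\bibitem{vw} S.~Vempala and A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. NeurIPS, 2019.
\bibitem{wain} M.~J.~Wainwright. Fast score-based sampling via log-concave reductions. COLT, 2026. arXiv:2512.24152.
\bibitem{wz} S.~Wang and X.~Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.
\bibitem{xp} Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\end{thebibliography}

\appendix

\section{Properties of the RTK subproblems}\label{app:sub}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
Write $h=h_j$ and $a'=a-h$, so that $h/a'\le4\eta$.

(a) By \textbf{[A1]}, $\|\nabla^2F_b\|_{\rm op}\le L/b$ for every $b>0$. Hence $[\nabla V]_1\le4\eta L\le\delta$. By \textbf{[E1]}, $\|\mathsf s-\nabla V\|\le\sqrt{h/a'}\,\es\le\delta$. The bound on $\mathsf E$ is \textbf{[E2]}.

For higher derivatives, put $\beta=a'/(4L)$, and let $\nu$ be the law of $Y_{a'-\beta}$ given $Y_{a'}=y'$. Its potential has Hessian at least $(1/\beta-2L/a')I=I/(2\beta)$. So $\nu$ satisfies the Poincar\'e inequality with constant $2\beta$. Define
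\[
\psi_\lambda(x)=\frac{e^{\ip\lambda x}}{\E_\nu e^{\ip\lambda\cdot}},\qquad H_i(x)=\nabla_\lambda^i\psi_\lambda(x)\big|_{\lambda=0}.
\]
Since $\E_\nu\psi_\lambda=1$, we have $\E_\nu H_i=0$ for $i\ge1$. Let $S$ be a symmetric tensor of order $i$ with slices $S_1,\dots,S_d$. The identity $\nabla_x\psi_\lambda=\lambda\psi_\lambda$ gives $\partial_{x_l}\ip S{H_i}=i\ip{S_l}{H_{i-1}}$. The Poincar\'e inequality and induction on $i$ then give
\[
\E_\nu\ip S{H_i}^2\le(2\beta)^i(i!)^2\|S\|^2 .
\]
Tweedie's formula reads $\nabla F_{a'}(y'+\beta\lambda)=\beta^{-1}(y'+\beta\lambda-\E_\nu[x\psi_\lambda(x)])$. So for $i\ge2$ and a unit vector $e$,
\[
\nabla^i\ip e{\nabla F_{a'}}(y')=-\beta^{-i-1}\E_\nu\big[\ip e{x-\E_\nu x}H_i\big].
\]
Pair this with $S$ and apply Cauchy--Schwarz. Its norm is at most $i!\,(2/\beta)^{(i+1)/2}$. Therefore
\[
[\nabla V]_i\le i!\,(32\eta L)^{(i+1)/2}\le i!\,\delta^{i+1},
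\]
which is at most $\delta$ for $i\le4k$.

(b) Let $h'=h_{j+1}=\alpha^2h$. Given $Y_{a-h}$ and $Y_a=y$, the Brownian bridge formula shows that $Y_{a-h'}-y$ is Gaussian with mean $\alpha^2(Y_{a-h}-y)$ and covariance $h'(1-\alpha^2)I$. Divide by $\sqrt{h'}$.

(c) Take $y=Y_a$. Then $x=(Y_{a'}-Y_a)/\sqrt h$ is standard Gaussian. By Tweedie's formula, $\nabla V_j(x)=\sqrt{h/a'}\,\E[\xi\mid Y_{a'}]$ for a standard Gaussian $\xi$. We have $\|\nabla V_j(0)\|\le\|\nabla V_j(x)\|+\|x\|$ and $\E\|\xi\|^k\le(d+k)^{k/2}$. So $\|\nabla V_j(0)\|$ has $L^k$ norm at most $2\sqrt{d+k}$. Apply Markov's inequality and a union bound over $j$.
\end{proof}

\section{Analysis of RTK inference with corrected HMC}\label{app:inner}

Until the proof of Theorem~\ref{thm:main}, we fix $a$ and a good $y$. We write $V,\mu$ for any one pair $V_j,\mu_j$, and we assume that $k$ exceeds a large absolute constant. A random point of $\R^{2d}$ is \emph{stationary} if its law is $\mu\otimes\cN(0,I)$.

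\medskip\noindent\textbf{Conventions.}
A number is \emph{moderate} if it is at most $C(kM)^C$. It is \emph{negligible} if it is at most $C(kM)^Ce^{-ck}$. A random variable is moderate, or negligible, if its $L^p$ norm is so for every fixed $p<\infty$. The constants $C,c>0$ may depend on $p$ only. In particular, they do not depend on $C_0$, on the instance, or on any index, time or angle. We write $A\preceq b$ if $(A-b)_+$ is negligible. We use three rules.
\begin{enumerate}[label=(R\arabic*)]
\item A moderate variable times a negligible one is negligible, and so is a sum of moderately many negligible ones. Hence relations $\preceq$ between nonnegative variables and moderate bounds can be added, two of them can be multiplied, and they survive conditional expectation.
\item A moderate variable with negligible $L^2$ norm is negligible. In particular, a moderate variable can be ignored on an event of negligible probability.
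\item Let $g\sim\cN(0,I)$ be independent of a matrix $S$ with $\|S\|\preceq b$, where $b$ is moderate. Then $\|Sg\|\preceq kb$.
\end{enumerate}
The first two follow from the inequalities of H\"older, Minkowski and Jensen. The third follows from (R2) and the Gaussian concentration bound $\mathbb P(\|Sg\|>k\|S\|)\le e^{-(k-1)^2/2}$.

Stationary points have moderate norm. Indeed, $\mu$ is $\frac12$-strongly log-concave and its mode has norm at most $2\|\nabla V(0)\|$.

\subsection{Control the error from polynomial approximation}

\begin{lemma}\label{lem:flow}
Let $|\tau|\le2$.
\begin{enumerate}[label=(\alph*)]
\item We have $\|B_\tau\|_{\rm op}\le2$ and $\|B_\tau(z)-B_\tau(\bar z)\|\le\|z-\bar z\|$. Also, $X_{\pi/2}(\cdot,v)$ is $\frac12$-Lipschitz.
\item $B_\tau(z)^\top=B_\tau(\mathsf F\Phi_\tau(z))$.
\item Let $G=X_\tau$, or $G=\nabla^lV\circ X_\tau$ with $1\le l\le k$. Then $\|\nabla^iG\|\le2\sqrt d\,k^{2i}$ for $1\le i\le3k$.
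\end{enumerate}
\end{lemma}

\begin{proof}
(a) Subtracting two copies of $X=\mathcal X(z,\nabla V\circ X)$ gives $\sup_s\|X_s(z)-X_s(\bar z)\|\le2\|z-\bar z\|$. If the velocities agree and $s=\pi/2$, only the integral term remains, and it is at most $4\delta\|x-\bar x\|$. Differentiating in $v$ gives
\[
B_s=\sin s\cdot I-\int_0^s\sin(s-t)\nabla^2V(X_t)B_t\,\mathrm dt,
\]
so $\|B_s\|_{\rm op}\le2$. The bound $[\nabla V]_2\le\delta$ and the symmetry of $\nabla^3V$ give $\|\nabla^2V(x)-\nabla^2V(\bar x)\|\le\delta\|x-\bar x\|$. Thus $D=\sup_s\|B_s(z)-B_s(\bar z)\|$ satisfies $D\le8\delta\|z-\bar z\|+2\delta D$.

(b) Put $z^*=\mathsf F\Phi_\tau(z)$, so that $X_{\tau-s}(z^*)=X_s(z)$. Both $U(s)=B_s(z)$ and $U_*(s)=B_{\tau-s}(z^*)$ solve $\ddot U=-(I+\nabla^2V(X_s(z)))U$. The coefficient is symmetric, so $U_*^\top\dot U-\dot U_*^\top U$ is constant. It equals $B_\tau(z^*)^\top$ at $s=0$ and $B_\tau(z)$ at $s=\tau$.

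(c) Fix $z$. Put
\[
\phi(s)=\sum_{i=1}^{3k}\frac{e^{-9i}}{i!}[\Phi_s]_i(z),\qquad\mathcal B_i(s)=\sum_{\mathcal P}\prod_{S\in\mathcal P}[\Phi_s]_{|S|}(z),
\]
where $\mathcal P$ ranges over the partitions of $\{1,\dots,i\}$. The exponential formula gives $\sum_{i=1}^{3k}e^{-9i}\mathcal B_i/i!\le e^\phi-1$.

Suppose $\|\nabla^mH\|\le A$ for $1\le m\le3k$. Each term of Fa\`a di Bruno's formula for $\nabla^i(H\circ\Phi_s)$ applies to $\nabla^{|\mathcal P|}H$ a tensor product of the linear maps $e\mapsto\nabla^{|S|}\ip e{\Phi_s}$. These maps have operator norms $[\Phi_s]_{|S|}$. Hence
\[
\|\nabla^i(H\circ\Phi_s)(z)\|\le A\,\mathcal B_i(s)\qquad(1\le i\le3k).
\]
Apply this with $A=2$ to each unit component of the vector field $(v,-x-\nabla V(x))$. It gives $\phi(s)\le e^{-9}+2|\int_0^s(e^\phi-1)|$. As long as $\phi\le1$, we have $e^\phi-1\le2\phi$. By continuity and Gr\"onwall's inequality, $\phi(s)\le e^{-9+4|s|}<1$ on $[-2,2]$. So $\mathcal B_i\le2e^{9i}i!\le2k^{2i}$. Finally take $H(x,v)=x$ or $H(x,v)=\nabla^lV(x)$. In both cases $A=\sqrt d$ is valid by Lemma~\ref{lem:sub}(a).
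\end{proof}

Let $\dist_m(\varphi)$ be the distance in the supremum norm from a curve $\varphi$ to the polynomials of degree at most $m$.

\begin{lemma}\label{lem:stat}
Let $\bar z$ be stationary and let $g\sim\cN(0,I)$ be independent of it. Let $G$ be a smooth tensor-valued map on $\R^{2d}$ whose derivatives of every positive order are bounded, with $\|\nabla^iG\|\le Ak^{2i}$ for $1\le i\le2k$. Let $\varphi(\theta)$ be $G(\Phi_\theta\bar z)$ or $G(R^g_\theta\bar z)$. Then
\[
A^{-1}\dist_{n-1}(\varphi')\preceq0,\qquad A^{-1}\dist_n(\varphi)\preceq0 .
\]
\end{lemma}

\begin{proof}
The pair $(\bar z,g)$ has density proportional to $e^{-\mathcal H}$, where $\mathcal H=V(x)+\frac12(\|x\|^2+\|v\|^2+\|g\|^2)$. Both motions are projections of flows on $\R^{3d}$ with vector field $\Gamma=\mathsf J\nabla\mathcal H$, for a constant skew matrix $\mathsf J$ of operator norm one. These flows preserve $e^{-\mathcal H}$, and $[\Gamma]_l\le2$ for $1\le l\le4k$. Put $\cL=\Gamma\cdot\nabla$.

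For a smooth vector field $U$ with derivatives of polynomial growth, two integrations by parts give
\[
\E\big(\ip{\nabla\mathcal H}U-\operatorname{div}U\big)^2=\E\ip U{\nabla^2\mathcal H\,U}+\E\operatorname{tr}\big((\nabla U)^2\big).
\]
Take $U=\mathsf J^\top\nabla f$, which has zero divergence. We obtain
\[
\|\cL f\|_{L^2}\le2\|\nabla f\|_{L^2}+\|\nabla^2f\|_{L^2}.
\]
Summing over components extends this to tensor-valued $f$. Put $a_{i,m}=\|\nabla^m\cL^iG\|_{L^2}$. In the Leibniz expansion of $\nabla^m\cL f$, a term with $l\ge1$ derivatives on $\Gamma$ has norm at most $[\Gamma]_l\|\nabla^{m-l+1}f\|$. Hence
\[
a_{i+1,m}\le2a_{i,m+1}+a_{i,m+2}+2\sum_{l=1}^m\binom ml a_{i,m-l+1}.
\]
For $m\le2k$ we have $\sum_{l\ge1}\binom mlk^{-2l}\le2$. Induction on $i$ therefore gives $a_{i,m}\le Ak^{2m}(7k^4)^i$ whenever $1\le2i+m\le2k$.

By invariance, $\int_{-2}^2\|\varphi^{(k)}\|$ has $L^2$ norm at most $4A(7k^4)^k$. By Lemma~\ref{lem:cheb}(b), the $L^2$ norm of $A^{-1}\dist_{n-1}(\varphi')$ is at most $4(7k^4)^k(4/k^5)^{k-2}\le e^{-k}$. This variable is also at most $A^{-1}\|\varphi'\|_\infty\le k^2e^4\|\Gamma(\bar z,g)\|$, which is moderate. So it is negligible by (R2). Integration gives $\dist_n(\varphi)\le2\,\dist_{n-1}(\varphi')$.
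\end{proof}

The points visited by the algorithm are not stationary, since the score error displaces them in an arbitrary way. The next lemma covers such displacements. It requires no independence.

\begin{lemma}\label{lem:pert}
Let $\|\nabla^iG\|\le Ak^{2i}$ for $1\le i\le k$, with $A$ and $\|G(0)\|$ moderate. Let $\gamma,\omega$ be random curves such that $\|\gamma\|_\infty$ is moderate and
\[
k^{-2i}\dist_n(\nabla^iG\circ\gamma)\preceq0\ \ (0\le i<k),\qquad\|\omega\|_\infty\preceq k^{-4},\qquad\dist_n(\omega)\preceq0 .
\]
Then $\dist_{kn}(G\circ(\gamma+\omega))\preceq0$.
\end{lemma}

\begin{proof}
Replacing $\omega$ by $\omega_0=\cI_n\omega$ changes $G\circ(\gamma+\omega)$ negligibly. Outside an event of negligible probability, $\|\omega_0\|_\infty\le k^{-3}$. By (R2) we may ignore that event. Taylor's formula then gives
\[
\Big\|G(\gamma+\omega_0)-\sum_{i<k}\frac1{i!}\nabla^iG(\gamma)[\omega_0^{\otimes i}]\Big\|\le Ak^{-k}.
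\]
Replace each $\nabla^iG\circ\gamma$ by a best approximation of degree $n$. The sum becomes a polynomial of degree at most $kn$. It changes by at most $\sum_{i<k}k^{-3i}\dist_n(\nabla^iG\circ\gamma)$, which is negligible.
\end{proof}

\subsection{Control the error from score estimation}

Let $O_s(x,v)=(x\cos s+v\sin s,\ v\cos s-x\sin s)$. This map is an isometry.

\begin{lemma}\label{lem:solver}
For every $z$ and $\tau\in[0,2]$,
\begin{equation}\label{eq:AG}
w_\tau(z)=-\int_0^\tau B_{\tau-s}(\hat\Phi_s(z))\,r_s(z)\,\mathrm ds .
\end{equation}
If $\bar z$ is stationary, there is a negligible $\nu(\bar z)\ge0$ such that, for all $z$ and $|s|\le2$,
\begin{equation}\label{eq:solver}
\max\big\{\|\hat\Phi_s(z)-\Phi_s(\bar z)-O_s(z-\bar z)\|,\ \|r_s(z)\|\big\}\le k\delta(1+\|z-\bar z\|)+\nu(\bar z).
\end{equation}
In particular, if $z$ is random and $\|z-\bar z\|\preceq\varrho\le1$, then
\begin{equation}\label{eq:close}
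\sup_s\|\hat\Phi_s(z)-\Phi_s(\bar z)\|\preceq\varrho+2k\delta,\qquad\sup_s\|r_s(z)\|\preceq2k\delta,\qquad\|w_\tau(z)\|\preceq8k\delta .
\end{equation}
\end{lemma}

\begin{proof}
The numerical trajectory satisfies $\partial_s^2\hat X=-\hat X-\nabla V(\hat X)+r_s$. Hence $\frac{\mathrm d}{\mathrm ds}X_{\tau-s}(\hat\Phi_s(z))=B_{\tau-s}(\hat\Phi_s(z))\,r_s(z)$. Integrating over $[0,\tau]$ gives \eqref{eq:AG}.

Put $f(s)=\nabla V(X_s(\bar z))$, $D_m=\|P^m-f\|_\infty$ and $\varrho_0=\|z-\bar z\|$. The curve $\mathcal X(z,P^m)$ is within $\varrho_0+2D_m$ of $X(\bar z)$. With the Lebesgue constant $\lambda_n=\mathcal O(\log k)$ of Lemma~\ref{lem:cheb},
\[
D_{m+1}\le\lambda_n\delta(1+\varrho_0+2D_m)+2\lambda_n\dist_n(f).
\]
Since $2\lambda_n\delta\le\frac12$, it follows that
\[
D_k\le2\lambda_n\delta(1+\varrho_0)+\tfrac12\nu(\bar z),\qquad\nu(\bar z)=8\lambda_n\dist_n(f)+2^{1-k}\|f\|_\infty .
\]
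The variable $\nu(\bar z)$ is negligible by Lemmas~\ref{lem:flow}(c) and~\ref{lem:stat}. The two quantities in \eqref{eq:solver} are at most $2D_k$ and $D_k+\delta(\varrho_0+2D_k)$ respectively. As $4\lambda_n+1\le k$, this proves \eqref{eq:solver}. The bounds \eqref{eq:close} follow from \eqref{eq:solver}, \eqref{eq:AG} and $\|B\|_{\rm op}\le2$.
\end{proof}

\subsection{Control the error from differentiation and energy estimation}

\begin{lemma}\label{lem:diff}
Let $\bar z$ be stationary, let $g\sim\cN(0,I)$ be independent of it, and fix $\tau\in[0,2]$.
\begin{enumerate}[label=(\alph*)]
\item If $\|z-\bar z\|\preceq k^{-4}$, then $\|B_\tau(z)g-\sum_ic_iX_\tau(R^g_{\theta_i}z)\|\preceq0$.
\item Let $\gamma(\theta)$ be $X_\theta(\bar z)$ or $X_\tau(R^g_\theta\bar z)$, and suppose $\|\tilde\gamma(\theta)-\gamma(\theta)\|\preceq k^3\delta$ for each $\theta$. Then $\|\mathsf D\tilde\gamma-\gamma'(0)\|\preceq k^{24}\delta$. If also $\|x-\gamma(0)\|\preceq k^3\delta$ and $\|u-\gamma'(0)\|\preceq k^{24}\delta$, then
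\[
|\Slope(x,u,\tilde\gamma)-\ip{\nabla V(x)}u|\preceq k^{21}\ee .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $z=(x,v)$ and $\bar z=(\bar x,\bar v)$. Apply Lemma~\ref{lem:pert} with
\[
G=B_\tau,\quad A=2\sqrt d\,k^2,\quad\gamma(\theta)=R^g_\theta\bar z,\quad\omega(\theta)=(x-\bar x,\ (v-\bar v)\cos\theta).
\]
For $i<k$, Lemma~\ref{lem:flow}(c) shows that Lemma~\ref{lem:stat} applies to $\nabla^iG$ with constant $Ak^{2i}$. The hypothesis on $\omega$ holds because sine and cosine are negligibly far from their Taylor polynomials of degree $k$. So $\theta\mapsto B_\tau(R^g_\theta z)$ has negligible $\dist_{kn}$.

The curve $\varphi(\theta)=X_\tau(R^g_\theta z)$ has derivative $B_\tau(R^g_\theta z)(g\cos\theta-v\sin\theta)$. Since $kn+k<N$, we get $\dist_{N-1}(\varphi')\preceq0$. Now use Lemma~\ref{lem:cheb}(c).

(b) Lemma~\ref{lem:stat} gives $\dist_{n-1}(\gamma')\preceq0$. Lemma~\ref{lem:cheb}(c) with $m=N$ proves the first claim. With $m=n$, it gives $\|\cI_n\tilde\gamma-\gamma\|_{C^1}\preceq k^{18}\delta$.

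Let $\hat\gamma$ be the polynomial curve used by $\Slope$, and put $\omega=\hat\gamma-\gamma$. Then
\[
\|\omega\|_\infty\preceq(4k^{18}+k^3+2k^{24})\delta\le k^{-4},\qquad\dist_n(\omega)=\dist_n(\gamma)\preceq0 .
\]
Apply Lemma~\ref{lem:pert} with $G=\nabla V$ and $A=\sqrt d$. Its remaining hypothesis follows from Lemmas~\ref{lem:flow}(c) and~\ref{lem:stat}, applied to $\nabla^{i+1}V\circ X_0$ or to $\nabla^{i+1}V\circ X_\tau$. We obtain $\dist_{kn}(\nabla V\circ\hat\gamma)\preceq0$.

The function $\varphi=V\circ\hat\gamma-V(x)$ has derivative $\ip{\nabla V\circ\hat\gamma}{\hat\gamma'}$, and $\hat\gamma'$ is a polynomial of degree below $n$ and of moderate size. Since $kn+n<N$, we get $\dist_{N-1}(\varphi')\preceq0$. The oracle gives each value of $\varphi$ up to $\ee$, and $\varphi'(0)=\ip{\nabla V(x)}u$. Lemma~\ref{lem:cheb}(c) finishes the proof.
\end{proof}

\begin{lemma}\label{lem:est}
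Suppose $\ee\le1$. Let $\bar z$ be stationary, let $\|z-\bar z\|\preceq2k\delta$, and let $\zeta\sim\cN(0,I)$ be independent of $(z,\bar z)$. Then $W=\textsc{Estimate}(z,\zeta)$ satisfies
\[
|W|\preceq28k^2\delta+8k^{21}\ee,\qquad\big|\E[W\mid z,\zeta]-\ip\zeta{w_{\pi/2}(z)}\big|\preceq10k^{21}\ee .
\]
\end{lemma}

\begin{proof}
\textbf{Stationary companions.}
Put $\bar z_0=\bar z$. At level $m$, use the algorithm's $s,g,i$ to define
\[
\bar z'=(\bar x',\bar v')=\Phi_s(\bar z_m),\qquad\bar z''=\mathsf F\Phi_\tau(\bar z'),\qquad\bar z_{m+1}=R^g_{\theta_i}\bar z' .
\]
The times $s$ and indices $i$ are independent of $(z,\bar z)$ and of all the Gaussians. Given their values, every companion is stationary. So are $R^g_\theta\bar z'$, $R^\zeta_\theta\bar z''$ and $(\bar x',g)$. We prove each relation $\preceq$ below conditionally on these values and uniformly in them, so it also holds unconditionally. None of the points $z_m,z',z''$, nor their companions, depends on $\zeta$.

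Put $\varrho_m=\|z_m-\bar z_m\|$. The map $R^g_\theta$ is $1$-Lipschitz, so \eqref{eq:solver} gives
\[
1+\varrho_m\le(1+k\delta)^m\Big(1+\varrho_0+\sum_{l<m}\nu(\bar z_l)\Big).
\]
Thus $\varrho_m\preceq2k^2\delta$ for all $m\le k$, with constants independent of $m$. By \eqref{eq:close}, the points $z'$, $z''$, $\tilde\gamma_1(\theta)$ and $\tilde\gamma_2(\theta)$ are at distance $\preceq k^3\delta$ from
\[
\bar z',\qquad\bar z'',\qquad\gamma_1(\theta)=X_\tau(R^\zeta_\theta\bar z''),\qquad\gamma_2(\theta)=X_\theta(\bar x',g),
\]
respectively.

\medskip\noindent\textbf{An exact identity for one level.}
Write $r=r_s(z_m)$, $B=B_\tau(z')$ and $e_m=\ip\zeta{w_{\tau_m}(z_m)}$. By Lemma~\ref{lem:diff}(a),
\begin{equation}\label{eq:Bg}
Bg=\mathsf D\tilde\gamma_3+\sum_{l=0}^Nc_l\,w_\tau(R^g_{\theta_l}z')+\xi,\qquad\|\xi\|\preceq0 .
\end{equation}
Define
\[
A_m=-\tau_m(\ip ru+\ip rgQ),\qquad b_m=-\tau_m(N+1)c_i\ip rg,\qquad o_m=-\tau_m\ip rg\ip\zeta\xi .
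\]
Let $\mathcal F_m$ be generated by $z,\bar z,\zeta$ and the draws at levels below $m$. By \eqref{eq:AG}, $e_m=-\tau_m\E[\ip{B^\top\zeta}r\mid\mathcal F_m]$. Substitute \eqref{eq:split} and then \eqref{eq:Bg}, and write the sum over $l$ as an expectation over $i$. This gives
\begin{equation}\label{eq:level}
e_m=\E[A_m+b_me_{m+1}+o_m\mid\mathcal F_m].
\end{equation}

\noindent\textbf{The size of each term.}
By \eqref{eq:close}, $\|r\|\preceq2k\delta$. The vector $r$ is independent of $g$, and $w_{\tau_{m+1}}(z_{m+1})$ is independent of $\zeta$. So (R3) gives
\[
|\ip rg|\preceq2k^2\delta,\qquad|e_{m+1}|\preceq8k^2\delta .
\]
We have $\gamma_1(0)=\bar x'$, and Lemma~\ref{lem:flow}(b) gives $\gamma_1'(0)=B_\tau(\bar z')^\top\zeta$. Lemma~\ref{lem:diff}(b) gives $\|u-\gamma_1'(0)\|\preceq k^{24}\delta$. Lemma~\ref{lem:flow}(a) and (R3) give $\|(B-B_\tau(\bar z'))^\top\zeta\|\preceq k^4\delta$. Hence
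\[
\|u-B^\top\zeta\|\preceq k^{25}\delta .
\]
Now decompose
\[
\ip ru=\ip\zeta{Br}+\ip r{u-B^\top\zeta},\qquad Q=\ip\zeta{\mathsf D\tilde\gamma_3-Bg}+\ip{B^\top\zeta-u}g .
\]
The vectors $Br$ and $\mathsf D\tilde\gamma_3-Bg$ are independent of $\zeta$, and $B^\top\zeta-u$ is independent of $g$. By \eqref{eq:Bg} and \eqref{eq:close}, $\|\mathsf D\tilde\gamma_3-Bg\|\preceq8k^{22}\delta$. So (R3) gives $|\ip ru|\preceq5k^2\delta$ and $|Q|\preceq(8k^{23}+k^{26})\delta\le1$. Since $\tau_m\le2$ and $(N+1)|c_i|\le2k^{28}$,
\[
|A_m|\preceq14k^2\delta,\qquad|b_m|\preceq8k^{30}\delta\le\tfrac12,\qquad|o_m|\preceq0 .
\]
Lemma~\ref{lem:diff}(b), applied to $\gamma_1$ and $\gamma_2$, shows that $|\ell_u-\ip ru|$ and $|\ell_g-\ip rg|$ are both $\preceq k^{21}\ee$. Clipping is $1$-Lipschitz and changes $b_m$ negligibly. Therefore
\[
|\hat A_m-A_m|\preceq4k^{21}\ee,\qquad|\hat b_m-b_m|\preceq4k^{49}\ee .
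\]
It follows that $\chi_m=\hat A_m-A_m+(\hat b_m-b_m)e_{m+1}-o_m$ satisfies $|\chi_m|\preceq5k^{21}\ee$.

\medskip\noindent\textbf{Summing over the levels.}
The product $\Pi_m=\hat b_0\cdots\hat b_{m-1}$ is $\mathcal F_m$-measurable, and $|\Pi_m|\le2^{-m}$ always. So $|W|\le\sum_m2^{-m}|\hat A_m|$, which proves the first claim. For the second, use the telescoping identity
\[
W+\Pi_ke_k-e_0=\sum_{m<k}\Pi_m(\hat A_m+\hat b_me_{m+1}-e_m).
\]
By \eqref{eq:level}, the $m$-th bracket has the same conditional mean given $\mathcal F_m$ as $\chi_m$. Hence
\[
|\E[W\mid z,\zeta]-e_0|\le\E\Big[\sum_{m<k}2^{-m}|\chi_m|+2^{-k}|e_k|\ \Big|\ z,\zeta\Big]\preceq10k^{21}\ee .\qedhere
\]
\end{proof}

\subsection{Main theorems of the RTK-HMC implementation}

We first analyze the algorithm without the stopping rule. Let $\hat q(\cdot|y)$ be the law produced by one outer iteration started at $(a,y)$.

\begin{theorem}\label{thm:inner}
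Suppose $y$ is good and $\ee\le k^{-23}$. There is a law $\tilde q(\cdot|y)$, measurable in $y$, such that
\[
\TV\big(\tilde q(\cdot|y),\,q_{(1-\eta)a|a}(\cdot|y)\big)\preceq0,\qquad\KL\big(\tilde q(\cdot|y)\,\|\,\hat q(\cdot|y)\big)\preceq Ck^{45}\ee^2 .
\]
\end{theorem}

\begin{proof}
\textbf{Warm-up.}
Start a companion $\bar x\sim\mu_0$, and update it by $\bar x\gets X_{\pi/2}(\bar x,v)$ with the algorithm's velocities. It keeps the law $\mu_0$. The position component of $O_{\pi/2}(x-\bar x,0)$ is zero. So by \eqref{eq:solver}, one step changes the distance $\varrho=\|x-\bar x\|$ to at most $k\delta(1+\varrho)+\nu(\bar x,v)$. The initial distance is moderate. After $k$ steps we therefore have $\|x-\bar x\|\preceq2k\delta$.

\medskip\noindent\textbf{The ideal chain.}
Continue both points with the $k$ ideal steps \eqref{eq:ideal}, using the same $v$ and $\zeta$. By Lemma~\ref{lem:sub}(b), the companion has law $\mu_j$ before step $j$ and law $\mu_k$ at the end. By Lemma~\ref{lem:flow}(a), each step at least halves the distance. So every input $z=(x,v)$ of this chain satisfies the hypothesis of Lemma~\ref{lem:est}. In the last step, the two points are conditionally Gaussian with covariance $\sigma^2I$, and their means differ negligibly. The output of the ideal chain is thus within negligible TV distance of $\mu_k$.

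\medskip\noindent\textbf{One corrected step.}
Let $z$ be an input of the ideal chain. Put
\[
\kappa=\frac\alpha\sigma w_{\pi/2}(z),\qquad\hat\psi(\zeta)=\E[\clip_1(\alpha W/\sigma)\mid z,\zeta],\qquad\Delta(\zeta)=\hat\psi(\zeta)-\ip\kappa\zeta .
\]
Given $\zeta$, a round of \textsc{Step} accepts with probability
\[
\sum_{J\ge0}e^{-2}\frac{2^J}{J!}\Big(\frac{1+\hat\psi(\zeta)}2\Big)^J=e^{\hat\psi(\zeta)-1}\ge e^{-2}.
\]
So the accepted $\zeta$ has density proportional to $e^\Delta$ with respect to $\cN(\kappa,I)$. Using $\zeta\sim\cN(\kappa,I)$ instead would give exactly the ideal step.

Let $D(z)$ be the KL divergence of the ideal step from \textsc{Step}. Write $\E_\kappa$ and $\E_0$ for integration over $\zeta$ under $\cN(\kappa,I)$ and $\cN(0,I)$. We have $|\Delta|\le1+|\ip\kappa\zeta|$. If $\|\kappa\|\le1$, then
\[
D(z)=\log\E_\kappa e^\Delta-\E_\kappa\Delta\le\E_\kappa[e^\Delta-1-\Delta]\le\E_0\big[\Delta^2e^{1+2|\ip\kappa\zeta|}\big]\le C(\E_0\Delta^4)^{1/2}.
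\]
Take $\zeta\sim\cN(0,I)$ independent of $z$ and its companion. Lemma~\ref{lem:est} and $\ee\le k^{-23}$ give $|\alpha W/\sigma|\preceq1$, so the clipping has a negligible effect. The same lemma then gives $|\Delta|\preceq10\sqrt{2k}\,k^{21}\ee\le k^{22}\ee$. By Jensen's inequality,
\begin{equation}\label{eq:KLstep}
\E\big[D(z)\mathbf 1_{\|\kappa\|\le1}\big]\preceq Ck^{44}\ee^2 .
\end{equation}

\noindent\textbf{The reference chain.}
Follow the ideal chain until the first input with $\|\kappa\|>1$, and follow the algorithm from that input on. Let $\tilde q(\cdot|y)$ be the resulting law of $y+\sqrt{\eta a}\,x$. By \eqref{eq:close}, $\|\kappa\|\preceq\frac12$ at each step, so the switch has negligible probability. This proves the TV bound. The KL bound follows from the chain rule and \eqref{eq:KLstep}, summed over the $k$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
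One level of \textsc{Estimate} computes $\mathcal O(N)$ trajectories and makes $\mathcal O(N)$ energy queries. So one run of it costs $\mathcal O(k\cdot N\cdot kn)=\mathcal O(k^{14})$ queries. With the stopping rule, an outer iteration contains at most $k^3$ such runs. Since $K=\mathcal O(k^{65}(L+\es^2))$, the total is $\mathcal O(k^{82}(L+\es^2))$.

For the error bound we may assume $\ee\le k^{-23}$, since otherwise the bound exceeds one for large $C$. The stopping rule takes effect with probability at most $Kk\,[(1-e^{-2})^k+k\,\mathbb P(J>k)]$. This is negligible because $K$ is moderate. So it suffices to analyze the algorithm without the rule.

Set $\tilde q(\cdot|y)=\hat q(\cdot|y)$ when $y$ is not good. Let $\tilde p$ be the output law of the $K$ kernels $\tilde q$, started from $\cN(0,M^2I)$. By Theorem~\ref{thm:inner}, the KL chain rule and Pinsker's inequality,
\[
\TV(\tilde p,\hat p)\preceq C\sqrt{Kk^{45}}\,\ee\le C'k^{55}\sqrt{L+\es^2}\,\ee .
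\]
Next compare the kernels $\tilde q$ with the true RTKs. In the chain rule for TV, we average each one-step error over the true marginal $q_a$. These averages are negligible by Theorem~\ref{thm:inner} and Lemma~\ref{lem:sub}(c). The final variance is $a_K=(1-\eta)^KM^2\le M^{-2}$. Lemma~\ref{lem:ends} therefore gives
\[
\TV(\tilde p,p_*)\preceq\TV(\cN(0,M^2I),q_{M^2})+\TV(q_{a_K},p_*)\le\frac{m_2+\sqrt{Ld}}{2M}\le\frac\epsilon4 .
\]
The negligible terms add up to at most $C(kM)^Ce^{-ck}$, with absolute constants that do not depend on $C_0$. For $C_0$ large enough, this is at most $1/M\le\epsilon/4$.
\end{proof}

\section{The necessary cost of score error}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $R=\es$. We may assume $S+1\le d$. Draw $b$ uniformly from the sphere of radius $R$, and let $p_*=\cN(b,I)$, so that $p_t=\cN(e^{-t}b,I)$. Give the algorithm the score estimate $\mathsf s_t(x)=-x$ and exact energy differences. All four assumptions hold. Score queries carry no information, and an energy query at $(x',x)$ reveals only $\ip b{x'-x}$.

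Fix the internal randomness of the algorithm, and treat its output $X$ as one more query direction. Apply Gram--Schmidt to the directions, adding a new unit vector whenever a direction lies in the span of the earlier ones. This gives orthonormal vectors $e_1,\dots,e_{S+1}$ whose span contains $X$. Each $e_i$ is a function of $\ip b{e_1},\dots,\ip b{e_{i-1}}$.

Given these values, the component of $b$ orthogonal to $e_1,\dots,e_{i-1}$ is uniform on a sphere. By induction on $i$,
\[
\E\ip b{e_i}^2=\frac{R^2-\sum_{l<i}\E\ip b{e_l}^2}{d-i+1}=\frac{R^2}d .
\]
Consider the set $\mathcal A_b=\{x:\ip bx\ge R^2/2,\ \|x\|^2\le20d\}$. By the inequalities of Chebyshev and Markov, $p_*(\mathcal A_b)\ge1-4/R^2-1/10\ge3/4$. The TV guarantee gives $\mathbb P(X\in\mathcal A_b)\ge1/4$. On this event,
\[
\sum_{i\le S+1}\ip b{e_i}^2\ge\frac{\ip bX^2}{\|X\|^2}\ge\frac{R^4}{80d}.
\]
Taking expectations gives $(S+1)R^2/d\ge R^4/(320d)$.
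\end{proof}

\section{Auxiliary Lemmas}

Write $\|\varphi\|_{C^1}=\max\{\|\varphi\|_\infty,\|\varphi'\|_\infty\}$.

\begin{lemma}\label{lem:cheb}
Let $m\ge2$. The following hold for curves with values in a Euclidean space, where maxima are over the nodes of $\cI_m$.
\begin{enumerate}[label=(\alph*)]
\item $\|\cI_m\varphi\|_\infty\le\lambda_m\max\|\varphi\|$ with $\lambda_m=1+\frac2\pi\log(m+1)$, and $\|\cI_m\varphi\|_{C^1}\le m^3\max\|\varphi\|$.
\item If $\varphi$ is smooth and $m>k\ge4$, then $\dist_{m-1}(\varphi')\le\big(\frac2{m-k}\big)^{k-2}\int_{-2}^2\|\varphi^{(k)}\|$.
\item If $\varphi$ is $C^1$, then $\|\cI_m\tilde\varphi-\varphi\|_{C^1}\le m^3\big(\max\|\tilde\varphi-\varphi\|+4\,\dist_{m-1}(\varphi')\big)$ for every curve $\tilde\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Interpolation is linear, so scalar bounds extend to vectors by testing against unit vectors. Part (a) is the bound on the Lebesgue constant \cite[Theorem~15.2]{tref}, together with Markov's inequality $\|P'\|_\infty\le\frac{m^2}2\|P\|_\infty$ for polynomials of degree $m$ on $[-2,2]$.

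For (b) we use \cite[Theorem~7.2]{tref}. It states that if $f$ is smooth on $[-1,1]$ and $f^{(\nu)}$ has total variation $\mathcal V$, then the Chebyshev interpolant of degree $l>\nu\ge1$ has error at most $4\mathcal V/(\pi\nu(l-\nu)^\nu)$. Take $f(t)=\varphi'(2t)$, $\nu=k-2$ and $l=m-1$.

For (c), integrate a best approximation of $\varphi'$ starting from $\varphi(0)$. This gives a polynomial $P$ of degree at most $m$ with $\|\varphi-P\|_{C^1}\le2\,\dist_{m-1}(\varphi')$. Then apply (a) to $\cI_m\tilde\varphi-P=\cI_m(\tilde\varphi-P)$.
\end{proof}

\begin{lemma}\label{lem:ends}
Under \textbf{[A1]} and \textbf{[A2]}, for every $a>0$,
\[
\TV(q_a,\cN(0,aI))\le\frac{m_2}{2\sqrt a},\qquad\TV(q_a,p_*)\le\frac{\sqrt{aLd}}2 .
\]
\end{lemma}

\begin{proof}
Convexity gives $\KL(q_a\|\cN(0,aI))\le m_2^2/(2a)$, and Pinsker's inequality gives the first bound. For the second, translating $p_*$ by a vector $\xi$ changes it by at most $\frac12\E_{p_*}|\ip{\nabla f_*}\xi|$ in TV. Average this over $\xi\sim\cN(0,aI)$. Then use the bound $\E_{p_*}\|\nabla f_*\|^2\le Ld$, which holds for every $L$-smooth potential \cite{vw}.
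\end{proof}

\end{document}
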